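\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\title{The Optimal Error Probability of Non-Adaptive Cascaded Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cascaded group test is an ordered list of items that reports its first defective member. McMorrow, Karamchandani and Jaggi showed that $k\log(k/\delta)$ non-adaptive tests recover $k$ defectives among $n$ items with error probability at most $\delta$, and conjectured that order $k\log k$ tests are necessary. We determine the limiting optimal error probability. If $n/(k\log^2k)\to\infty$ and $\frac{6}{\pi^2}k(\log k+c)$ tests are used, the least error probability over all designs and decoders tends to $1-\exp(-e^{-c})$. This proves the conjecture and gives the optimal number of tests up to an additive $o(k)$. We also give matching upper and lower bounds for all growing $k\le n/2$, all limits on the test size, and all error probabilities that are not exponentially small in $k$. These have the same leading constant, except at the jumps of an explicit step function.
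\end{abstract}

\section{Introduction}
In group testing, a population $\cN=\{1,\dots,n\}$ contains an unknown set $\cK$ of $k$ defective items, which is to be identified from a small number $T$ of pooled tests. In the \emph{classical} model, which goes back to Dorfman \cite{dorfman}, a test reports whether its pool contains a defective. In the \emph{cascaded} model of Mirza, Karamchandani and Balachandran \cite{mirza}, the pool is ordered and the test names its first defective, much as a network probe names the first congested link on its route. This paper concerns \emph{non-adaptive} designs, whose tests are all fixed in advance, and exact recovery with error probability at most $\delta$.

The classical model provides a point of comparison; see \cite{survey} for a survey. For fixed $\delta$ and growing $k\le n/2$, the optimal number of classical tests is asymptotic to
\begin{equation}\label{eq:classical}
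\min\Big\{n,\ \max\Big\{k\log_2\frac nk,\ \frac{k\log k}{(\log 2)^2}\Big\}\Big\}.
\end{equation}
Coja-Oghlan et al.\ \cite{coja} proved this for $k=n^\theta$ with $\theta\in(0,1)$, and Bay, Price and Scarlett \cite{bay} proved it in general. Their converses count items whose status is hidden by other defectives, building on correlation inequality arguments of M\'ezard and Toninelli \cite{mezard} and Aldridge \cite{aldridge}. Classical tests of bounded size are studied in \cite{gandikota,gebhard}.

Less has been established for cascaded tests. It was shown in \cite{mirza} that $k$ adaptive tests suffice, while non-adaptive zero-error recovery needs $\Omega(k^2)$ tests for large $n$. The work closest to ours is that of McMorrow, Karamchandani and Jaggi \cite{mkj}, who introduced the small-error problem. Their main theorem shows, by a coupon collector argument, that $k\log(k/\delta)$ independent uniform orderings suffice. For a uniform prior and $k=o(n)$ they give a lower bound of $k$ tests, and they conjecture that $\Omega(k\log k)$ are needed. For tests of size at most $G$, they prove the upper bound $k\log(k/\delta)/(1-e^{-kG/n})$ and, when $G\le(n-k)/k$, a lower bound of order $n/G$. They leave open the correct order in both settings. We answer both questions, and in the unrestricted setting we also find the second-order term.

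\section{Contributions}
\begin{itemize}
\item We find the limiting error probability of the best design throughout the critical window (Theorem~\ref{thm:window}). The converse rests on a stability argument, which shows that a nearly optimal design cannot gain by making its failures occur in clusters.
\item We lower the upper bound of \cite{mkj} for every $n$, every $\delta$ and every $k\ge3$ (Theorem~\ref{thm:finite}).
\item We determine how the optimal number of tests depends jointly on $n$, $k$, $G$ and $\delta$ (Theorem~\ref{thm:general}).
\end{itemize}

\section{Problem Setup}
A test is an ordered list of at most $G$ distinct items, and $G=n$ is the unrestricted case. The outcome $Y_t$ of test $t$ is its first member of $\cK$, or $0$ if it has none. A decoder forms an estimate $\hat\cK$ from $k$, the design and the outcomes. Designs and decoders may be randomized.

Let $P^*(T)$ be the least value of $\bP(\hat\cK\ne\cK)$ attainable with $T$ non-adaptive tests when $\cK$ is a uniform $k$-subset of $\cN$, and let
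\[
T^*=\min\{T:P^*(T)\le\delta\}.
\]

\begin{remark}[Other Priors]
Our upper bounds hold for each fixed $\cK$, over the randomness of the design. They therefore hold for every prior, as do those of \cite{mkj}.
\end{remark}

\begin{definition}
An item $i$ is \emph{masked} by $\cA\subseteq\cN$ if, in every test containing $i$, some member of $\cA$ comes strictly before $i$. The set of such items is denoted by $\cM(\cA)$.
\end{definition}

Logarithms are natural unless a base is shown. Limits are taken as $k\to\infty$, and ``w.h.p.'' means with probability tending to one. We write $\zeta=\pi^2/6$, $p=k/n$, and
\begin{align*}
g(u)&=-\log(1-e^{-u}),\\
F(x)&=\int_0^xg(u)\,du=\sum_{j\ge1}\frac{1-e^{-jx}}{j^2}.
\end{align*}
The function $g$ is decreasing, and $e^{-u}\le g(u)\le\log(1+1/u)$. Also $g(1)\min\{x,1\}\le F(x)\le F(\infty)=\zeta$, and $F(x)/x\sim g(x)\sim\log(1/x)$ as $x\to0$.

\section{Main Results}
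\subsection{Results for Unrestricted Test Sizes}

\begin{theorem}[Optimal Error Probability]\label{thm:window}
Let $G=n$, fix $c\in\mathbb R$, and let $T=\frac{6}{\pi^2}k(\log k+c+o(1))$.
\begin{enumerate}
\item[(i)] For any $n>k$, we have $P^*(T)\le1-\exp(-e^{-c})+o(1)$.
\item[(ii)] If $n/(k\log^2k)\to\infty$, then $P^*(T)\to1-\exp(-e^{-c})$.
\end{enumerate}
In particular, under the condition in (ii), each fixed $\delta\in(0,1)$ has
\[
T^*=\frac{6}{\pi^2}k\Big(\log k-\log\log\frac1{1-\delta}\Big)+o(k).
\]
\end{theorem}

\begin{theorem}[Non-Asymptotic Achievability]\label{thm:finite}
Let $G=n$. For all $n>k\ge1$ and $T\ge1$, we have $P^*(T)\le2k\exp(-\frac{\pi^2T}{6k})$. Hence $\lceil\frac{6}{\pi^2}k\log(2k/\delta)\rceil$ tests suffice for every $\delta\in(0,1)$.
\end{theorem}

Both upper bounds use the decoder of \cite{mkj}, which returns the set of nonzero outcomes, so the saving comes entirely from the design. Note that $\frac6{\pi^2}\log(2k/\delta)<\log(k/\delta)$ whenever $k\ge3$.

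\subsection{Results for General Test Sizes}
For $2\le G\le n$, define
\begin{gather*}
L=\min\Big\{\log\frac k\delta,\ \frac12\log\frac{kn}\delta\Big\},\qquad\gamma=p(G-1),\\
\rho=\frac{\gamma L}{F(\gamma)},\qquad\tau(x)=\frac{n\lceil x\rceil}{\lceil x\rceil+G-1}.
\end{gather*}

\begin{theorem}[General Threshold]\label{thm:general}
Let $k\to\infty$, and let $n,G,\delta$ vary with $k$ so that $k\le n/2$, $2\le G\le n$, $\limsup\delta<1$ and $\log(1/\delta)=o(k)$. For each fixed $\epsilon\in(0,1)$ and all large $k$,
\[
(1-\epsilon)\,\tau\big((1-\epsilon)\rho\big)\le T^*\le(1+\epsilon)\,\tau\big((1+\epsilon)\rho\big).
\]
Thus $T^*=\Theta(\tau(\rho))$ always, and $T^*\sim\tau(\rho)$ if no positive integer is a limit point of $\rho$.
\end{theorem}

The following special cases show how this compares with earlier bounds.
\begin{itemize}
\item If $\rho\to\infty$, as happens whenever $G=\Omega(n/k)$, then
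\[
T^*\sim\Big(\frac1n+\frac{F(\gamma)}{kL}\Big)^{-1}.
\]
The transition to individual testing is smooth, unlike the minimum in \eqref{eq:classical}. The test-size factor of \cite{mkj} corresponds to the first term of the series for $F$.
\item The dependence on $\delta$ changes at $\delta=k/n$. Below this point the coefficient of $\log(1/\delta)$ is halved, because an error requires a masked non-defective as well as a masked defective.
\item Let $\delta$ be fixed, $k=\Theta(n^\theta)$ and $G=\Theta((n/k)^\beta)$, with $\theta,\beta\in(0,1)$. Then
\[
T^*\sim\Big\lceil\frac{\theta}{(1-\theta)(1-\beta)}\Big\rceil\frac nG
\]
when the fraction inside the ceiling is not an integer. This is below the upper bound of \cite{mkj} by a factor of order $\log k$.
\end{itemize}

\begin{remark}[Range of Parameters]
Theorem~\ref{thm:window}(ii) needs some condition on $n$, since by Theorem~\ref{thm:general} even the leading term changes when $n=\cO(k\log k)$. The condition $\log(1/\delta)=o(k)$ cannot be dropped either: for $n=k^3$, the designs of Kautz and Singleton \cite{ks} have zero error with $\cO(k^2)$ tests.
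\end{remark}

\section{Proofs}
We first collect the tools that the proofs share, and then prove the theorems in order.

\subsection{Preliminaries}
Besides the Chernoff and Hoeffding bounds, the latter also for sampling without replacement \cite{hoeffding}, we use three standard inequalities.
\begin{itemize}
\item \emph{Harris's inequality} \cite{harris}. Increasing events $E_t$ of independent random variables satisfy $\bP(\bigcap_tE_t)\ge\prod_t\bP(E_t)$.
\item \emph{Negative association} \cite{joag}. Let an array have independent rows, each a uniform permutation of a fixed real vector. If $f_t\ge0$ is a non-increasing function of column $t$, then $\bE\prod_tf_t\le\prod_t\bE f_t$.
\item \emph{McDiarmid's inequality} \cite{mcdiarmid}. If $\Phi$ is a function of $m$ independent variables, each of which can change it by at most $a$, then $\bP(\Phi\le\bE\Phi-x)\le e^{-2x^2/(ma^2)}$ for $x>0$.
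\end{itemize}

Knowing $Y_t$ is equivalent to knowing the status of every item of test $t$ up to and including $Y_t$, or of all its items if $Y_t=0$. When the defective set is $\cA$, these prefixes have union $\cN\setminus\cM(\cA)$. So $\cA'$ gives the same outcomes as $\cA$ exactly when the two sets agree outside $\cM(\cA)$, and then $\cM(\cA')=\cM(\cA)$. This has two consequences.
\begin{enumerate}
\item[(M1)] The outcomes and $k$ determine $\cK$ unless $\cM(\cK)$ contains both a defective and a non-defective. If it contains both, the posterior under the uniform prior is uniform on at least $|\cM(\cK)|$ sets.
\item[(M2)] For each set $M$, whether $\cM(\cA)=M$ depends only on $\cA\setminus M$.
\end{enumerate}

Under the assumptions of Theorem~\ref{thm:general}, we have $\log k\le L=o(k)$ and $\delta\ge ke^{-2L}$. Put $\eta=(L/k)^{1/3}$. Then $\eta\to0$ and $\eta^2k=L/\eta$, so $e^{-\eta^2k/2}=o(\delta)$.

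\subsection{A Reduction for the Lower Bounds}\label{sec:reduction}
Take parameters as in Theorem~\ref{thm:general}. For Theorem~\ref{thm:window} we use $G=n$ and $\delta=1/2$, so that $L=\log(2k)$. By averaging, we may assume that the design is deterministic. In both applications $T=\cO(n(\rho+1)/(G-1))$, which gives
\begin{equation}\label{eq:budget}
TG=\cO(nL)\text{ if }\gamma\le1,\quad T=\cO(kL)\text{ if }\gamma\ge1.
\end{equation}
The coupling and pruning below are adapted from \cite{coja,bay}, and the use of Harris's inequality follows \cite{mezard,aldridge}.

Let $\nu=(1-\eta)p$ and $q=1-e^{-\nu}\in[\nu/2,\nu]$. Give the items independent labels $V_i$, uniform on $[0,1]$. Let $\cK$ consist of the $k$ items with the smallest labels, and let $\cK_0=\{i:V_i\le q\}$. Then
\begin{equation}\label{eq:sandwich}
\cK_0\subseteq\cK\subseteq\{i:V_i\le3/4\}
\end{equation}
fails with probability at most $e^{-\eta^2k/2}+e^{-n/8}=o(\delta)$.

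Cut each test after its first $R=\lceil4L/\nu\rceil$ items. By \eqref{eq:budget}, the total length of the cut tests is $\cO(nL^2)$. Next delete the $\cO(n/L^2)$ items that lie in more than $L^4$ cut tests. We call the resulting lists \emph{reduced tests}. In them, each item precedes at most $\Delta=L^4R=\cO(L^5/p)$ items and is preceded by at most $\Delta$ items.

A \emph{leader} is an item that is first in some reduced test, and every other undeleted item is a \emph{follower}. A \emph{slot} is a position in a reduced test other than the first. If $P$ is the set of items before a slot, its \emph{predecessor set}, then the slot has \emph{depth} $u=\nu|P|$ and \emph{weight} $g(u)$. Since $g$ is decreasing,
\begin{equation}\label{eq:total}
\sum_{\text{slots}}g(u)\le T\sum_{r=1}^{G-1}g(\nu r)\le\frac{TF(\gamma)}\nu.
\end{equation}

We say that $P$ is \emph{hit} if it meets $\cK_0$, which has probability $e^{-g(u)}$. For a follower $i$, let $w_i$ be the total weight of its slots, and let $E_i$ be the event that all its predecessor sets are hit. By Harris's inequality,
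\begin{equation}\label{eq:harris}
\mu_i:=\bP(E_i)\ge e^{-w_i}.
\end{equation}
Let $Z$ be the number of followers $i$ for which $E_i$ occurs.

\begin{lemma}\label{lem:reduction}
Let $\psi(z)=\min\{1,qz\}\one\{z\ge2\}$.
\begin{enumerate}
\item[(a)] If $Z'$ is the sum of $\one\{E_i\}$ over any set of followers, then $\Var Z'\le\Delta\,\bE Z'$.
\item[(b)] If $z\to\infty$ and $Z\ge z$ w.h.p., then every decoder has error probability at least $1-e^{-qz}-o(1)$.
\item[(c)] Every decoder has error probability at least $\frac1{32}\bE\psi(Z)-o(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is a case of the variance drop inequality (see \cite{madiman}), whose proof is short. Expand each $\one\{E_i\}$ in the orthonormal product basis for the independent bits $\one\{l\in\cK_0\}$. A nonconstant basis function occurs in at most $\Delta$ of these expansions. The Cauchy--Schwarz inequality then gives $\Var Z'\le\Delta\sum_i\Var\one\{E_i\}\le\Delta\bE Z'$.

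Let $N=|\cM(\cK_0)|$. We have $N\ge Z$ unless some test longer than $R$ has no member of $\cK_0$ among its first $R$ items. Such long tests exist only if $\gamma\ge1$, so this exception has probability $\cO(kLe^{-4L})=o(\delta)$.

By (M2), given $\cM(\cK_0)$, the labels of its members are independent and uniform. Let $\mathcal H$ be the event that one of them is at most $q$ and another exceeds $3/4$. Its conditional probability is at least $1-e^{-qN}-(3/4)^N$. For $N\ge2$, it is also at least $\frac14(1-e^{-qN/2})\ge\psi(N)/16$. When $\mathcal H$ and \eqref{eq:sandwich} hold, $\cM(\cK)\supseteq\cM(\cK_0)$ contains items of both kinds. By (M1), the probability of success given the outcomes is then at most $1/N\le1/2$. Parts (b) and (c) follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:window}(i) (Achievability)}
We arrange for every item to receive almost the same total weight. This is a weighted version of the idea behind near-constant column weight designs \cite{johnson}.

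Let $b=T/k$, $u_0=\frac12\log b$, $u_1=2\log b$, and $\kappa=F(u_1)-F(u_0)\sim b^{-1/2}$. For $x\in(0,1)$, let $H(x)$ be the sum of $g$ over the points $(s+x)/b<u_0$, where $s=0,1,\dots$. By monotonicity of $g$,
\[
-bF(1/b)\le H(x)-bF(u_0)\le g(x/b).
\]
Moreover $\int_0^1H=bF(u_0)$ and $\int_0^{b^{-3}}H=\cO(b^{-2})$. Let $U$ be uniform on $(b^{-3},1)$. Then $\bE H(U)\ge bF(u_0)-o(1)$, and $|H(U)-\bE H(U)|=\cO(\log b)$ always. Put
\[
b'=b-\frac{H(U)-\bE H(U)}\kappa,
\]
so that $b'\sim b$ and $\bE b'=b$.

Let $U'$ be uniform on $(0,1)$ and independent of $U$. Define a set $\cV$ of \emph{scores}, consisting of the points $(s+U)/b<u_0$ and the points $u_0+(s+U')/b'<u_1$, where $s=0,1,\dots$. There are at most $b^2$ scores, each at least $b^{-4}$, and
\begin{equation}\label{eq:intensity}
\bE|\cV\cap(0,v)|\le\frac{bv}{1-b^{-3}}\quad\text{for all }v>0.
\end{equation}
The second group of scores compensates for the fluctuation of the first. Indeed, every realization satisfies
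\begin{align}
\sum_{v\in\cV}g(v)&\ge H(U)+b'\kappa-g(u_0)\nonumber\\
&\ge bF(u_1)-o(1)=\zeta b-o(1).\label{eq:balanced}
\end{align}

Each item $j$ independently draws a copy $\cV_j$ of $\cV$ and sends its scores to distinct tests by a uniformly random injection. Each test lists the items that sent it a score, in increasing order of score.

Fix an item $i$ and a set $\cA\not\ni i$ with $|\cA|\le k+2k^{2/3}$. Condition on the scores and tests of $i$, and write $N_j(v)=|\cV_j\cap(0,v)|\le b^2$. By \eqref{eq:intensity} and Hoeffding's inequality, with probability $1-o(1/k)$ all $v\in\cV_i$ satisfy
\[
\frac1T\sum_{j\in\cA}N_j(v)\le\frac{|\cA|}k\cdot\frac v{1-b^{-3}}+k^{-1/4}.
\]
As $v\ge b^{-4}$, this implies $\prod_{j\in\cA}(1-N_j(v)/T)\ge e^{-(1+2b^{-3})v}$. Condition on score sets with this property, and regard a missing score as $u_1+1$. The scores that an item gives to the $T$ tests are then a uniform permutation of a fixed vector. By negative association, $i$ is masked with conditional probability at most
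\[
\prod_{v\in\cV_i}\big(1-e^{-(1+2b^{-3})v}\big)\le(1+2b^{-3})^{b^2}\prod_{v\in\cV_i}e^{-g(v)}.
\]
Together with \eqref{eq:balanced}, this gives
\begin{equation}\label{eq:oneitem}
\bP(i\in\cM(\cA))\le(1+o(1))e^{-c}/k.
\end{equation}

Let $\sigma(s)$ be the probability that a given set of $s$ items masks none of its own members. It does not depend on $n$ or on the set, and it is non-increasing in $s$. Returning the nonzero outcomes succeeds with probability $\sigma(k)$.

To estimate $\sigma(k)$, use a population of $k^2$ items, and put each in $\cA$ independently with probability $q'=(k+k^{2/3})/k^2$. Then $k\le|\cA|\le k+2k^{2/3}$ with probability $1-o(1/k)$. Applying \eqref{eq:oneitem} to $\cA\setminus\{i\}$ gives $\bE|\cM(\cA)|\le(1+o(1))ke^{-c}$. By (M2) and Jensen's inequality,
\begin{align*}
\sigma(k)+o(1)&\ge\bP(\cA\cap\cM(\cA)=\emptyset)=\bE(1-q')^{|\cM(\cA)|}\\
&\ge(1-q')^{\bE|\cM(\cA)|}\ge\exp(-e^{-c})-o(1).
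\end{align*}
This proves part (i).

\subsection{Proof of Theorem \ref{thm:window}(ii) (Converse)}
Write
\[
\ell=\log k,\qquad\lambda=\log\ell,\qquad D=e^{\sqrt\lambda}.
\]
Thus $D$ outgrows every power of $\lambda$, while $D=\ell^{o(1)}$. Revealing uniformly chosen non-defectives can only help the decoder, and leaves a uniform prior on a smaller population. We may therefore assume $n\le k\ell^3$. Then $q\sim\nu\sim p=o(\ell^{-2})$, $\log(1/q)\le4\lambda$ and $\Delta=\ell^{\cO(1)}$.

By Lemma~\ref{lem:reduction}(b), it suffices to prove that
\begin{equation}\label{eq:goal}
Z\ge(1-o(1))e^{-c}/p\quad\text{w.h.p.}
\end{equation}
If $\bE Z\ge\ell^6/p$, this follows from Lemma~\ref{lem:reduction}(a) and Chebyshev's inequality. Passing to a subsequence, we may assume
\begin{equation}\label{eq:smallmean}
\sum_i\mu_i<n\ell^6/k.
\end{equation}

The difficulty is that $Z$ could have the right mean and still usually vanish, if masked items came in large clusters. We show that \eqref{eq:smallmean} makes \eqref{eq:harris} nearly tight for most items, and that this forces their predecessor sets to be nearly disjoint. We then mask such an item in a way that masks few others. Since \eqref{eq:goal} concerns only the law of $\cK_0$, we may take $\cK_0=\{l:\xi_l\ge1\}$, where the $\xi_l$ are independent Poisson variables of mean $\nu$. All estimates below are uniform over items.

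\medskip\noindent{\bf Step 1: Discarding atypical items.}
By \eqref{eq:total}, the slots have total weight at most $n(\ell+c+o(1))$. Let $\cJ$ be the set of followers with $\mu_i\le\ell^8/k$. There are at most $T=o(n/\ell)$ leaders and $\cO(n/\ell^2)$ deleted items, so \eqref{eq:smallmean} gives $|\cJ|=n-o(n/\ell)$. Hence
\begin{equation}\label{eq:excess}
\sum_{i\in\cJ}(w_i-\ell+8\lambda)\le n(8\lambda+c+o(1)),
\end{equation}
and each summand is nonnegative by \eqref{eq:harris}. Call an item \emph{tight} if it lies in $\cJ$ and its summand is at most $D$. A tight item satisfies
\begin{equation}\label{eq:tight}
\mu_i\le e^{D-w_i},\qquad\ell-8\lambda\le w_i\le2\ell.
\end{equation}
By \eqref{eq:excess}, all but $\cO(n\lambda/D)$ items are tight. Subtracting their weights from the total shows that the slots occupied by non-tight items have total weight $\cO(n\ell\lambda/D)$.

Call a slot \emph{polluted} if more than a quarter of its predecessors are non-tight. The $s$th polluted slot of a reduced test has at least $s$ predecessors, so it comes after the $\lceil s/4\rceil$th non-tight item of that test. For $s>4$, that item occupies a slot of larger weight. The polluted slots therefore have total weight at most
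\[
4Tg(\nu)+\cO(n\ell\lambda/D)=\cO(n\ell\lambda/D).
\]
A slot is \emph{clean} if it is unpolluted and has depth in $[1/D,\log D]$, and \emph{dirty} otherwise. A \emph{core} slot is a clean slot with depth in $[\lambda^{-3},3\log\lambda]$.

Let $h(u)=u/(e^u-1)$, so that $h(u)\le1$ and $h(u)\le(1+u)e^{-u}\le(1+u)g(u)$. Each test has at most one slot at each depth $\nu,2\nu,\dots$, and $T/\nu=\cO(n\ell)$. Summing separately over depths that are too small, depths that are too large, and the remaining polluted slots gives
\[
\sum_{\text{dirty}}h(u)=\cO\Big(\frac{n\ell\lambda^2}D\Big),\quad\sum_{\text{non-core}}g(u)=\cO\Big(\frac{n\ell}{\lambda^2}\Big).
\]
Call a tight item \emph{regular} if the sum of $h(u)$ over its dirty slots is at most $\ell/\sqrt D$ and its non-core slots have total weight at most $\ell/3$. By Markov's inequality, the set $\cR$ of regular items has size $n-\cO(n/\lambda^2)$. Restricting \eqref{eq:excess} to $\cR$ shows that the average of $w_i$ over $\cR$ is at most $\ell+c+o(1)$. By Jensen's inequality,
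\begin{equation}\label{eq:mean}
\Lambda:=\sum_{i\in\cR}e^{-w_i}\ge(1-o(1))e^{-c}/p.
\end{equation}

\medskip\noindent{\bf Step 2: Predecessor sets are nearly disjoint.}
Let $i$ be tight and let $C\subseteq\cN$. Write $w_i(C)$ for the total weight of the slots of $i$ whose predecessor sets meet $C$. Harris's inequality gives $\mu_i\ge q^{|C|}e^{-w_i+w_i(C)}$, so \eqref{eq:tight} implies
\begin{equation}\label{eq:influence}
w_i(C)\le D+4\lambda|C|.
\end{equation}
Define the \emph{front} of a reduced test to consist of its first item and the items at depth at most $\log D$. Slots in a front have weight at least $1/D$. From \eqref{eq:tight}, and \eqref{eq:influence} with $|C|=1$, we obtain the following.
\begin{enumerate}
\item[(F)] A tight item lies in at most $2\ell D$ fronts, and any given item precedes it in at most $2D^2$ of them. In particular, two tight items share at most $4D^2$ fronts.
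\end{enumerate}

\begin{lemma}\label{lem:overlap}
For a tight item $i$, let $B_i$ be the set of items that precede $i$ in at least two of its clean slots. Then $\nu|B_i|\le\ell^{1/2}D^{\cO(1)}$.
\end{lemma}

\begin{proof}
Index the clean slots of $i$ by $t$, with predecessor sets $P_t$, depths $u_t$ and weights $a_t$. Let $E$ be the event that all the $P_t$ are hit. Harris's inequality gives $\mu_i\ge\bP(E)e^{-w_i+\sum_ta_t}$, so
\begin{equation}\label{eq:gainupper}
\log\bP(E)+\sum_ta_t\le D.
\end{equation}
We bound the left side from below by a change of measure. For each item $l$, put
\begin{gather*}
A_l=\sum_{t:\,l\in P_t}a_t,\qquad s_l=\sum_{t:\,l\in P_t}(e^{a_t}-1),\\
y_l=1+s_l+D^{-2}\one\{l\in B_i\}.
\end{gather*}
We have $e^{a_t}-1=1/(e^{u_t}-1)\in[1/D,D]$. Expanding $e^{A_l}=\prod_{t:\,l\in P_t}(1+(e^{a_t}-1))$ shows that $y_l\le e^{A_l}$. Also $y_l\le3D^3$ by (F).

Let $\theta=\ell^{-1/2}$, and split $\xi_l=\xi'_l+\xi''_l$ into independent Poisson variables of means $\theta\nu$ and $(1-\theta)\nu$. Harris's inequality for $\xi''$ gives $\bP(E\mid\xi')\ge e^{-\phi(\xi')}$, where
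\[
\phi(\xi')=\sum_tg((1-\theta)u_t)\,\one\{\xi'=0\text{ on }P_t\}.
\]
Let $Q$ be the law under which the $\xi'_l$ are independent and Poisson with means $\theta\nu y_l$. Changing measure to $Q$ and applying Jensen's inequality,
\begin{equation}\label{eq:tilt}
\log\bP(E)\ge-\bE_Q\phi-\theta\nu\sum_l(y_l\log y_l-y_l+1),
\end{equation}
where the quantity subtracted last is the relative entropy of $Q$ from the law of $\xi'$.

Put $x_t=\theta\nu\sum_{l\in P_t}y_l\le\theta D^{\cO(1)}$. Since $g'(u_t)=-(e^{a_t}-1)$ and $0\le g''(u)\le u^{-2}$, the $t$th term of $\bE_Q\phi$ satisfies
\begin{align*}
g((1-\theta)u_t)e^{-x_t}\le{}&a_t-a_tx_t+\theta u_t(e^{a_t}-1)\\
&+\theta^2D^{\cO(1)}.
\end{align*}
Summing over the at most $2\ell D$ clean slots gives
\[
\bE_Q\phi\le\sum_ta_t-\theta\nu\sum_l(y_lA_l-s_l)+D^{\cO(1)}.
\]
Combining this with \eqref{eq:gainupper} and \eqref{eq:tilt}, we find
\begin{align*}
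D^{\cO(1)}&\ge\theta\nu\sum_l\big(y_l(A_l-\log y_l)+y_l-1-s_l\big)\\
&\ge\theta\nu|B_i|/D^2.\qedhere
\end{align*}
\end{proof}

\noindent{\bf Step 3: Masking one item.}
View $\xi$ as a configuration with $\xi_l$ points on item $l$. For a slot with predecessor set $P$ and depth $u$, consider the following operation. Draw a uniform item $z\in P$, independently of everything else. If $P$ currently holds $s$ points, add a point at $z$ with probability
\[
\alpha(s)=\frac1{e^u-1}\sum_{r\ge1}\frac{u^rs!}{(s+r)!}.
\]
Here $\alpha(0)=1$ and $\alpha$ is decreasing. If $X$ is Poisson with mean $u$, then $\bP(X=s)\alpha(s)=\bP(X>s)/(e^u-1)$. Hence $\bE\alpha(X)=h(u)$. Also, when the operation is applied to $\xi$, the new count equals $s\ge1$ with probability
\[
\bP(X=s)\Big(1+\frac1{e^u-1}\Big)=e^{g(u)}\bP(X=s).
\]
Given this count, the points in $P$ are independent and uniform. The operation therefore sends the law of $\xi$ to its conditional law given that $P$ is hit. By linearity, it sends any measure that is at most $a$ times the law of $\xi$ to one that is at most $ae^{g(u)}$ times that law.

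For $i\in\cR$, start from $\xi$ and perform the operation for each slot of $i$ in turn. The result $\xi^i$ satisfies $E_i$, and $\bP(\xi^i=x)\le e^{w_i}\bP(\xi=x)$ for all $x$. Counts never decrease, so a slot of depth $u$ adds a point with probability at most $h(u)$. Let $\mathcal G_i$ be the event that the dirty slots add at most $\ell/D^{1/4}$ points in total. By regularity and Markov's inequality, $\bP(\mathcal G_i)\ge1-D^{-1/4}$. Define
\[
W_i(x)=e^{-w_i}\,\frac{\bP(\{\xi^i=x\}\cap\mathcal G_i)}{\bP(\xi=x)},\qquad W_i=W_i(\xi).
\]
Then $0\le W_i\le\one\{E_i\}$, and $W_i$ depends only on the coordinates of $\xi$ at predecessors of $i$. For $i,j\in\cR$,
\begin{align}
\bE W_i&=(1-o(1))e^{-w_i},\label{eq:first}\\
\bE[W_iW_j]&\le e^{-w_i}\,\bP(\{\xi^i\in E_j\}\cap\mathcal G_i).\label{eq:second}
\end{align}

\medskip\noindent{\bf Step 4: Few other items become masked.}

\begin{lemma}\label{lem:cluster}
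Fix $i\in\cR$. For all but at most $\ell^{0.2}$ items $j\in\cR$,
\[
\bP(\{\xi^i\in E_j\}\cap\mathcal G_i)\le\exp(-\ell^{1-o(1)}).
\]
\end{lemma}

\begin{proof}
Let $P_t$ and $u_t$ be the predecessor sets and depths of the clean slots of $i$, and let $z_t\in P_t$ be the uniform items drawn for them in Step 3.

Call a test \emph{suspect} if its front contains more than half of some $P_t$. As the slot is unpolluted, the front then contains at least $|P_t|/4$ tight items of $P_t$. Here $|P_t|\ge1/(\nu D)\to\infty$. Counting pairs of tight items in $P_t$ and using (F), each $P_t$ makes $\cO(D^2)$ tests suspect. So there are at most $\ell^{1+o(1)}$ suspect tests.

Call $j\in\cR$ \emph{exceptional} if it lies in the fronts of at least $\ell^{0.9}$ suspect tests. If there were $s=\lceil\ell^{0.2}\rceil$ exceptional items, (F) would give at least $s\ell^{0.9}-4s^2D^2\ge\ell^{1.1}/2$ suspect tests. Hence there are at most $\ell^{0.2}$ exceptional items.

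Now let $j\in\cR$ be non-exceptional. Its core slots have total weight at least $\ell/2$, and each has weight between $\lambda^{-3}$ and $\cO(\log\lambda)$. Let $S_1,\dots,S_r$ be the predecessor sets of its core slots in non-suspect tests, and let $S$ be their union. Then $r=\Omega(\ell/\log\lambda)$, and (F) gives
\[
\frac r{2D^2\lambda^3}\le\nu|S|\le3r\log\lambda,\qquad r\le2\ell D.
\]
In particular, $\nu|S|=\ell^{1+o(1)}$.

The restriction of $\xi$ to $S$ can be generated as an initial segment of a sequence of independent uniform items of $S$, with an independent Poisson length of mean $\nu|S|$. This length is at most $\lceil2\nu|S|\rceil$, except with probability $\exp(-\ell^{1-o(1)})$. Call the first $\lceil2\nu|S|\rceil$ terms of the sequence, together with all the $z_t$, the \emph{samples}. There are $\ell^{1+o(1)}$ samples, and they are independent. Each falls in any given $S_a$ with probability at most $1/2$. For the $z_t$, this holds because the test of $S_a$ is not suspect.

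Let $x_a$ be the expected number of samples in $S_a$. The expected number of samples at an item $l\in S$ is at most $3\nu+\nu\sum_{t:\,l\in P_t}1/u_t\le\nu D^{\cO(1)}$. We bound $\sum_ax_a$ in three parts.
\begin{itemize}
\item Items of $B_i\cup B_j$ contribute at most $\ell^{1/2}D^{\cO(1)}$, by Lemma~\ref{lem:overlap} and (F). Every other item lies in at most one $P_t$ and at most one $S_a$.
\item On those other items, the $z_t$ with $u_t<1$ contribute $\cO(\ell)$, since there are at most $w_i/g(1)$ of them.
\item On those items, the remaining samples contribute at most $4\nu|S|\le12r\log\lambda$.
\end{itemize}
Thus $\sum_ax_a=\cO(r\log\lambda)$. Let $\Phi$ be the number of sets $S_a$ containing no sample. Using $1-x\ge e^{-2x}$ on $[0,1/2]$ and Jensen's inequality,
\[
\bE\Phi\ge\sum_ae^{-2x_a}\ge\ell\lambda^{-\cO(1)}.
\]
By (F), one sample changes $\Phi$ by at most $2D^2$. McDiarmid's inequality gives $\Phi\ge\bE\Phi/2$, except with probability $\exp(-\ell^{1-o(1)})$.

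Outside these two unlikely events, slots of $j$ with total weight at least $\ell\lambda^{-\cO(1)}$ are hit neither by $\xi$ nor by any $z_t$. On $\mathcal G_i$, \eqref{eq:influence} shows that the points added by dirty slots hit slots of $j$ with total weight at most $D+4\lambda\ell/D^{1/4}$. This is smaller for large $k$, so $\xi^i$ does not satisfy $E_j$.
\end{proof}

\noindent{\bf Step 5: Concentration.}
Let $W=\sum_{i\in\cR}W_i\le Z$. By \eqref{eq:first}, $\bE W\sim\Lambda$. The variables $W_i$ and $W_j$ are independent unless $i$ and $j$ have a common predecessor, and for each $i$ there are at most $\Delta^2=\ell^{\cO(1)}$ such $j$. By \eqref{eq:second} and Lemma~\ref{lem:cluster},
\[
\Var W\le(\ell^{0.2}+o(1))\Lambda.
\]
Since $\Lambda=\Omega(\ell^2)$ by \eqref{eq:mean}, Chebyshev's inequality gives $W\ge(1-o(1))\Lambda$ w.h.p. This proves \eqref{eq:goal}, and with it Theorem~\ref{thm:window}.

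\subsection{Proof of Theorem \ref{thm:finite} (Non-Asymptotic Achievability)}
One test suffices when $k=1$, so let $k\ge2$. Give each item $j$ a uniform permutation $\pi_j$ of $\{1,\dots,T\}$ and uniform variables $U_{jt}\in(0,1)$, all independent. Test $t$ lists all items in increasing order of $(\pi_j(t)-U_{jt})/T$. This is Latin hypercube sampling \cite{mckay}. Ertl \cite{ertl} used the same scores to estimate the similarity of sets.

Fix $i\in\cK$, and condition on $\pi_i$ and all the $U_{jt}$. The indicator that a defective precedes $i$ in test $t$ is non-increasing in $(\pi_j(t))_{j\in\cK\setminus\{i\}}$. Apply negative association, and then average over the $U_{jt}$, which are independent across tests. Within one test, the scores of the other defectives are independent and uniform on $(0,1)$. So, with $f(x)=1-(1-x)^{k-1}$,
\[
\bP(i\in\cM(\cK))\le\prod_{s=1}^T\Big(T\!\int_{\frac{s-1}T}^{\frac sT}\!f\Big)\le\prod_{s=1}^Tf\Big(\frac{s-1/2}T\Big),
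\]
where the last step uses concavity of $f$.

The function $\varphi=\log f$ is increasing and concave. For $s\ge2$, its value at the midpoint of the $s$th interval exceeds its average there by at most $\frac1{8T}(\varphi'(\frac{s-1}T)-\varphi'(\frac sT))$. These errors sum to at most $\varphi'(1/T)/(8T)\le1/8$, since $xf'(x)\le f(x)$. On the first interval $f(x)\ge\min\{1,2Tx\}f(\frac1{2T})$, so the error there is at most $1/2$. Finally,
\[
-\int_0^1\varphi=\sum_{j\ge1}\frac1{j((k-1)j+1)}\ge\frac\zeta k.
\]
Hence $\bP(i\in\cM(\cK))\le e^{5/8-\zeta T/k}\le2e^{-\zeta T/k}$. A union bound over $i\in\cK$ completes the proof.

\subsection{Proof of Theorem \ref{thm:general} (General Threshold)}
Implied constants in this subsection may depend on $\epsilon$. We pass to subsequences when separating cases.

\medskip\noindent{\bf Achievability.}
Let $d=\lceil(1+\epsilon)\rho\rceil$ and $\tau_0=nd/(d+G-1)$. If $\gamma>\sqrt k$, lower $G$ until $\sqrt k-1\le\gamma\le\sqrt k$. This changes $\tau_0$ by a factor $1+o(1)$, since $1/\tau_0=1/n+\gamma/(kd)$, and $\gamma/d\sim\zeta/((1+\epsilon)L)$ for both values of $G$. It is therefore enough to show $T^*\le(1+\epsilon/2)\tau_0$ when $\gamma\le\sqrt k$.

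If $(1+\epsilon/2)\tau_0\ge n$, test the items individually. Otherwise let $T=\lceil\tau_0\rceil$ and $m=n-T$. The identity $\tau_0(G-1)=(n-\tau_0)d$ gives
\[
m=\Omega(n),\quad md\le T(G-1),\quad T=\Omega(kL).
\]
Also $d=\cO(\sqrt kL)=o(T)$.

Form columns $0,\dots,G-1$, each with $T$ entries. Column $0$ holds a uniformly chosen set of $T$ items, which appear nowhere else, as in the systematic designs of \cite{mirza}. Write the other $m$ items in a fixed order, repeat this list $d$ times, pad it with blanks to length $T(G-1)$, and cut it into columns $1,\dots,G-1$. Join consecutive columns by independent uniform perfect matchings. The $T$ resulting paths are the tests, after blanks and later repetitions of an item are removed.

Fix $\cK$, and let $k'$ be the number of defectives outside column $0$. By Hoeffding's inequality, $k'\le pm+\eta k=(1+o(1))pm$ with probability $1-o(\delta)$. Condition on a column $0$ for which this holds. Its items are never masked.

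Let $C$ be a set of one or two items outside column $0$, and mark every entry that holds an item of $\cK\cup C$. For each of the $d|C|$ entries of $C$ in turn, reveal its path backwards until another marked entry is met or the path ends. If $C\subseteq\cM(\cK)$, every one of these walks meets a marked entry. The walks use disjoint edges, because they start at marked entries and stop at the next one. So, given the edges already revealed, each step is uniform over at least $T-2d$ entries of the preceding column.

A column has at most $(k+2)\lceil T/m\rceil=o(T)$ marked entries. The columns before the $s$th entry of an item hold at most $k+s(k'+2)$ marked entries in total. Let $s_0=\lceil n/m\rceil=\cO(1)$, and note that $k\le s_0pm$ and $pm/T\le\gamma/d$. Given the earlier walks, a walk from an $s$th entry therefore meets no marked entry with probability at least $e^{-(s+s_0)u}$, for some $u=(1+o(1))\gamma/d$ independent of $s$ and $C$. Thus
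\[
\bP(C\subseteq\cM(\cK))\le e^{-|C|w},\quad w=\sum_{s=1}^dg((s+s_0)u).
\]

If $\gamma\to0$, each term of $w$ is at least $g(\cO(\gamma))\ge(1-o(1))F(\gamma)/\gamma$. If $\gamma$ is bounded away from zero, then $u=\cO(1/L)\to0$ and $w\ge(F(du)-F((s_0+1)u))/u$. In both cases,
\[
w\ge(1-o(1))\,dF(\gamma)/\gamma\ge(1+\epsilon-o(1))L.
\]
By (M1), an error requires a masked defective and a masked non-defective. Union bounds over single defectives and over such pairs give
\[
\bP(\hat\cK\ne\cK)\le\min\{ke^{-w},kne^{-2w}\}+o(\delta).
\]
This is $o(\delta)$, because $\min\{ke^{-L},kne^{-2L}\}=\delta$.

\medskip\noindent{\bf Converse.}
Now let $d=\lceil(1-\epsilon)\rho\rceil$, suppose that $T\le(1-\epsilon)nd/(d+G-1)$, and apply the reduction of Section~\ref{sec:reduction}. The number $m$ of followers satisfies
\[
m\ge n-T-o(n)\ge\epsilon n/2+T(G-1)/d.
\]
In particular, $m\ge\epsilon n/2$ and
\begin{equation}\label{eq:slots}
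T(G-1)\le(1-\epsilon/2)dm.
\end{equation}
We claim that at least $\epsilon m/4$ followers have $w_i\le(1-\epsilon/2)L$.

If $\rho\to\infty$, then by \eqref{eq:total} and \eqref{eq:slots} the total weight is at most
\[
\frac{T(G-1)L}{(1-\eta)\rho}\le(1-\epsilon)Lm,
\]
and the claim follows from Markov's inequality.

If $\rho$ is bounded, then so is $d$, and $\gamma\to0$. By \eqref{eq:slots}, at least $\epsilon m/2$ followers have at most $d-1<(1-\epsilon)\rho$ slots. At most $\epsilon m/4$ slots have $\epsilon(G-1)/(4d)$ or fewer predecessors. Every other slot has depth $\Omega(\gamma)$, and hence weight at most $(1+o(1))\log(1/\gamma)=(1+o(1))L/\rho$. The claim follows in this case too.

Split the followers given by the claim into two nearly equal sets, and let $Z_1$ and $Z_2$ count the events $E_i$ in each. By \eqref{eq:harris}, both have mean at least $\bar\mu=\frac{\epsilon^2}{20}ne^{-(1-\epsilon/2)L}$. The definition of $L$ gives
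\begin{equation}\label{eq:slack}
p\bar\mu=\Omega(\delta e^{\epsilon L/2}),\qquad p\bar\mu^2=\Omega(\delta e^{\epsilon L}).
\end{equation}
If $\delta$ is bounded away from zero, then $p\bar\mu/L^5\to\infty$. Chebyshev's inequality and Lemma~\ref{lem:reduction}(a) give $Z\ge\bar\mu/2$ w.h.p. By Lemma~\ref{lem:reduction}(b), the error probability tends to one, and so exceeds $\delta$.

Suppose instead that $\delta\to0$. If $\bP(Z_a=1)\ge\bE Z_a/2$ for both $a=1,2$, apply Harris's inequality to the events $\{Z_a\ge1\}$. This gives $\bP(Z\ge2)\ge\bar\mu^2/4$, so $\bE\psi(Z)\ge q\bar\mu^2/4$. Otherwise, some $a$ has $\bE[Z_a\one\{Z_a\ge2\}]\ge\bE Z_a/2$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:reduction}(a) then give
\begin{align*}
(\bE Z_a)^2/4&\le\bE\psi(Z_a)\cdot\bE[Z_a^2+Z_a/q]\\
&\le\bE\psi(Z)\big((\bE Z_a)^2+(\Delta+1/q)\bE Z_a\big).
\end{align*}
In either case,
\[
\bE\psi(Z)=\Omega\big(\min\{1,\ p\bar\mu/L^5,\ p\bar\mu^2\}\big),
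\]
which is $\omega(\delta)$ by \eqref{eq:slack}. By Lemma~\ref{lem:reduction}(c), the error probability exceeds $\delta$ for all large $k$. This completes the proof.

\section{Conclusion}
We have found the limiting optimal error probability of non-adaptive cascaded group testing in large populations, and the optimal number of tests across population sizes, test sizes and error levels. Three cases remain open: the second-order term when $n=\cO(k\log^2k)$ or the test size is restricted, the leading constant when $\rho$ tends to a positive integer, and the passage to zero-error recovery when $\log(1/\delta)=\Omega(k)$.

\end{document}
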